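# Online Learning with Omniscient Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning with $n$ experts when the costs are fixed in advance, but the feedback is delayed by a scheduler that knows the learner's random bits. If the delays sum to at most $T+\Delta$ in expectation, we show that the minimax regret is $\Theta\big(\sqrt{(T+\Delta)\ln n}+(T^2\Delta\ln^2 n)^{1/5}\big)$, capped at $T$. One extra round of delay on average therefore raises the regret from $\sqrt T$ to $T^{3/5}$. The optimal rate is attained by `follow-the-perturbed-leader`, and we also determine it for schedulers that see only $\ell$ rounds ahead. In contrast, `follow-the-lazy-leader` has regret $\Omega(T^{2/3})$. We replace it with an algorithm that has optimal regret and switches nearly as rarely as possible.

## 1 Introduction

Imagine a game against two opponents. The first writes down cost vectors $c_1,\dots,c_T\in[0,1]^n$ and leaves. In round $t$ we flip some coins, follow an expert $x_t\in[n]$, and pay $c_t(x_t)$. Our *regret* after $t$ rounds is $R(t)=\sum_{s\le t}c_s(x_s)-\min_i\sum_{s\le t}c_s(i)$. The second opponent, the *scheduler*, cannot change any cost, but decides when each cost vector reaches us. How much harm can it do if it has seen our coins?

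Quanrud and Khashabi [1] proved that the `follow-the-perturbed-leader` and `follow-the-lazy-leader` algorithms of Kalai and Vempala [2] have expected regret $O(\sqrt D)$ for every fixed sequence of delays with sum $D$. For the lazy leader, they note that the adversary must not know the algorithm's randomly shifted grid. Their application, however, is a search tree that is rebuilt in the background whenever the algorithm moves to a new grid point. There the queries are oblivious, and the delays are a function of the coins. The same concern arises whenever timing may depend on a seed that was drawn in advance.

The study of delayed feedback goes back to Weinberger and Ordentlich [3] and Joulani *et al.* [4]. The $\sqrt D$ bound has since been refined by skipping very late feedback, as in the work of Zimmert and Seldin [5] and Ryabchenko *et al.* [6]. Van der Hoeven and Cesa-Bianchi [7] allow a separate delay for each action. These refinements fix the delays before the game. Deterministic algorithms for convex domains tolerate any schedule, but a learner that must name one expert has to randomize.

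Grading adversaries by what they know about the coins is standard in competitive analysis [8] and distributed computing [9]. Alistarh *et al.* [10] analyze stochastic gradient descent against a scheduler that sees past coin flips. We are not aware of regret bounds against one that sees future flips.

A separate line of work limits the number $S$ of *switches*, the rounds with $x_{t+1}\ne x_t$ [2, 11, 12]. Without delays, Altschuler and Talwar [13] show that regret $r$ corresponds to a budget of about $(T\ln n)/r$ switches.

We use the following notation. Assume $n\ge2$ and $T\ge\ln n$, and let $\Lambda=1+\log_2T$. As in [1], the vector $c_t$ arrives at the end of round $t+d_t-1$, where $d_t\ge1$, and $D=\sum_td_t$. We call $D-T$ the *excess delay*. The learner has independent coins $\omega_1,\dots,\omega_T$, and $x_t$ is a function of $\omega_1,\dots,\omega_t$ and the timestamped deliveries so far.

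An *adversary* consists of a possibly random cost sequence, independent of the coins, and a scheduler. It has *foresight* $\ell$ if the deliveries at the end of round $t$ depend only on the costs, its own randomness, and $\omega_1,\dots,\omega_{t+\ell}$. It is *omniscient* if $\ell=\infty$, and it has *budget* $\Delta$ if $\mathbf E[D-T]\le\Delta$. We also consider a hard cap on the delay. For given costs and coins, let

$$R^\star=\max_{d:\ D-T\le\Delta}\ \max_{t\le T}R(t).$$

In this paper, we show that the minimax expected regret for foresight $\ell$ and budget $\Delta$ is $\Theta(\min\{T,\rho_\ell\})$, where

$$\rho_\ell=\sqrt{(T+\Delta)\ln n}+\min\Big\{\sqrt{\ell T\ln n},\ \big(T^2\Delta\ln^2n\big)^{1/5}\Big\}.$$

Writing $\rho=\rho_\infty$, the minimax value of $\mathbf E[R^\star]$ is likewise $\Theta(\min\{T,\rho\})$. All hidden constants are absolute. Thus knowing past coins does not change the rate, while each round of foresight is worth one more round of delay on *every* cost vector, until the effect saturates. For fixed $n$, the new term in $\rho$ dominates when $\sqrt T\ll\Delta\ll T^{4/3}$.

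**Paper organization** Section 2 proves the upper bound, and Section 3 proves the lower bound. Section 4 gives an algorithm with few switches, and Section 5 concludes. Appendix A shows that the lazy leader is suboptimal. Appendix B treats a weaker guarantee, with a hard cap and only the final regret in expectation, under which the learner can gamble the new term away.

## 2 Delaying the perturbed leader on purpose

**Leaders and prophets** Let $L_t=c_1+\dots+c_{t-1}$, and let $\hat L_t$ be the sum of the vectors delivered before round $t$. We use the exponential version of `follow-the-perturbed-leader` [2]. Each round, it draws a fresh vector $q_t$ of independent exponentials of rate $\epsilon$ and plays $x_t=\arg\min_i(\hat L_t(i)-q_t(i))$. Following [1], we compare it to the *prophet* $z_t=\arg\min_i(L_t(i)-q_t(i))$.

**Margins and backlogs** The *margin* $M_t$ is the gap between the two smallest entries of $L_t-q_t$. The *backlog* $b_t$ is the number of earlier vectors still missing in round $t$, so $\sum_tb_t\le D-T$. Since $L_t-\hat L_t\in[0,b_t]^n$,

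$$x_t\ne z_t\quad\text{only if}\quad M_t\le b_t.\tag{1}$$

An omniscient scheduler can aim its backlog at the small margins. What restrains it is that the backlog grows by at most one per round, so reaching height $h$ costs about $h^2$.

**Theorem 2.1.** *For $\epsilon=\ln n/(16\rho_\ell)$,* `follow-the-perturbed-leader` *has $\mathbf E[R(T)]=O(\rho_\ell)$ against every adversary with foresight $\ell$ and budget $\Delta$. For $\ell=\infty$, it also has $\mathbf E[R^\star]=O(\rho)$ on every cost sequence.*

We need two lemmas. The first is a known property of exponential shifts, used by Miller *et al.* [14] for graph decompositions.

**Lemma 2.2.** *Fix $L\in\mathbb R^n$, and let $q$ have independent exponential entries of rate $\epsilon$. Let $N(g)$ count the entries of $L-q$ within $g$ of the smallest. Then $\mathbf P[N(g)>j]\le(1-e^{-\epsilon g})^j$ for every integer $j\ge1$. In particular, $\mathbf P[M_t\le g]\le\epsilon g$.*

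*Proof.* Assume $j<n$. Condition on the set of indices of the $j$ smallest entries and on the values of all other entries, the least of which we call $u$. By memorylessness, the $j$ smallest entries fall below $u$ by independent amounts, each stochastically at least an exponential of rate $\epsilon$. The event $N(g)>j$ requires all these amounts to be at most $g$. ∎

This also recovers the usual bound for the prophet [2]. For fixed costs and every $t$,

$$\sum_{s\le t}\mathbf E[c_s(z_s)]-\min_iL_{t+1}(i)\le\frac{1+\ln n}{\epsilon}+\epsilon t.\tag{2}$$

Indeed, the left side is unchanged if all rounds share one perturbation $q$. Playing $z_{s+1}$ in round $s$ then has regret at most $\max_iq(i)$ by the be-the-leader lemma, and $z_{s+1}\ne z_s$ only if $M_s\le1$.

Call a real sequence $b$ *admissible* if $b_1=0$ and $0\le b_{t+1}\le b_t+1$, and define its *area* as $A(b)=\sum_t(b_t-1)_+$. Fix an integer $k\ge2$. The *levels* are the numbers $h\in\{k,2k,4k,\dots\}$ below $T$. At level $h$, cut $[T]$ into *windows* of $h$ consecutive rounds, the last possibly shorter. For each such window $W$, let $Y_W=|\{t\in W:M_t\le2h\}|$. Let $V_h$ be the sum of $\operatorname{Var}(Y_W)$ over the windows at level $h$.

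**Lemma 2.3.** *Let $M_1,\dots,M_T$ be random variables, not necessarily independent, with $\mathbf P[M_t\le g]\le\epsilon g$ for all $g\ge0$. Suppose $\epsilon k^2\le1/4$. There is a function $Z$ of $M_1,\dots,M_T$ such that every admissible $b$ satisfies*

$$|\{t:M_t\le b_t\}|\le Z+\frac{16A(b)}{k^2},\qquad\text{and}\qquad\mathbf E[Z]\le\epsilon kT+\sum_h\frac{k^2}{2h^2}V_h.$$

*Proof.* Let

$$Z=|\{t:M_t\le k\}|+\sum_h\ \sum_{W\text{ at level }h}\big(Y_W-h^2/k^2\big)_+.$$

Call a window at level $h$ *high* if it contains a round with $b_t>h$. A round with $k<M_t\le b_t$ has $h<M_t\le2h$ for some level $h$, so it is counted by $Y_W$ for a high window $W$. Hence $|\{t:M_t\le b_t\}|$ is at most $Z$ plus the sum of $h^2/k^2$ over all high windows.

We charge the high windows to the area. Let $A_h=\sum_t\min\{(b_t-h/2)_+,\,h/2\}$ be the area between heights $h/2$ and $h$. These strips are disjoint and lie above height 1, so $\sum_hA_h\le A(b)$. If $b_t>h$, then $t>h$ and $b_{t-i}>h-i$ for $0\le i\le h/2$. These rounds lie in the window of $t$ or the one before it, and they contribute at least $\sum_{0\le i\le h/2}(h/2-i)\ge h^2/8$ to $A_h$. Level $h$ therefore has at most $16A_h/h^2$ high windows, which proves the first claim.

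For the second, note that $\mathbf E[Y_W]\le2\epsilon h^2\le h^2/(2k^2)$. The inequality $(y-\theta)_+\le(y-\mu)^2/(4(\theta-\mu))$, valid for $\mu<\theta$, gives $\mathbf E[(Y_W-h^2/k^2)_+]\le\operatorname{Var}(Y_W)\,k^2/(2h^2)$. ∎

*Proof of Theorem 2.1.* First let $\ell=\infty$. We use only the following properties of $\rho$:

$$\rho\ge\ln n,\qquad\rho^2\ge\Delta\ln n,\qquad3\rho^2\ge T\ln n,\qquad9\rho^5\ge T^2\Delta\ln^2n.\tag{3}$$

Let $k=\max\{2,\lceil\sqrt{\Delta/\rho}\,\rceil\}$, so that $k\le2\max\{1,\sqrt{\Delta/\rho}\}$. With $\epsilon=\ln n/(16\rho)$, the inequalities (3) give

$$\epsilon k^2\le1/4,\qquad\epsilon kT\le\rho,\qquad\Delta/k^2\le\rho.\tag{4}$$

Given the costs, the margins are independent. Thus $V_h\le2\epsilon hT$ and $\mathbf E[Z]\le3\epsilon kT\le3\rho$. By (1) and Lemma 2.3, under every schedule and on every prefix, our regret exceeds the prophet's by at most $Z+16(D-T)/k^2$. Together with (2), this gives $\mathbf E[R(T)]=O(\rho)$.

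The prophet's losses are independent, bounded, and unaffected by the schedule. By Doob's inequality, the largest deviation of their partial sums from the means has expectation $O(\sqrt T)$. Hence $\mathbf E[R^\star]=O(\rho)$ as well.

It remains to treat $\rho_\ell<\rho$, in which case $\rho_\ell^2\ge(T+\Delta+\ell T)\ln n$. Put $b_s=0$ for $s\le0$. We have $b_t\le b_{t-\ell}+\ell$, and $b_{t-\ell}$ depends on no coin after $\omega_{t-1}$. Therefore $\mathbf P[M_t\le b_t]\le\epsilon(\mathbf E[b_{t-\ell}]+\ell)$. These probabilities sum to at most $\epsilon(\Delta+\ell T)\le\rho_\ell$, and (2) finishes the proof. ∎

*Remark* 2.4. The bound extends to the linear setting of [1], where $K\subset\mathbb R^n$ is compact with $L_1$-diameter at most 1 and $\|c_t\|_1\le1$, if we ignore running time and use the Poisson coupling of Li and El Gamal [15]. Each round, draw a unit-rate Poisson process of pairs $(w,u)\in\mathbb R^n\times(0,\infty)$. Select the pair with the least score $\|w-\hat L_t\|_1+(2/\epsilon)\ln u$, and minimize $w\cdot x$ over $K$. For the prophet, $w-L_t$ is Laplace noise of scale $2/\epsilon$, so (2) holds up to a constant factor. The values $e^{\epsilon\cdot\text{score}/2}$ form a homogeneous Poisson process, so half the gap between the two least scores is exponential with rate $\epsilon$. Taking this as $M_t$, statement (1) holds and the proof applies.

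## 3 Ambushing an arbitrary learner

**Runs and noise** The classical lower bound repeats each cost vector $k$ times and hides the whole run [3], at an excess delay of about $kT$. Our scheduler cannot afford this. It hides a run only at moments when the learner would react to it. To make reacting dangerous, we end each run at a random time and follow it with noise.

**Theorem 3.1.** *The following hold for every algorithm, even one that knows $T$, $\Delta$ and $\ell$.*

*(i) Some adversary with foresight $\ell$ and budget $\Delta$ forces $\mathbf E[R(T)]=\Omega(\min\{T,\rho_\ell\})$.*

*(ii) Some cost sequence has $\mathbf E[R^\star]=\Omega(\min\{T,\rho\})$.*

*(iii) Let $\rho\le r\le T/100$. If $\mathbf E[R(T)]\le r$ against every omniscient adversary with budget $\Delta$, then one such adversary forces $\mathbf E[S]=\Omega(T^2\Delta\ln^2n/r^4)$.*

The scheduler in the proof never reorders feedback. For $\Delta=T$, its foresight and its longest delay are both $O(T^{1/5})$.

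**The costs** Fix an integer $k\le T$ and form $m=\lfloor T/k\rfloor$ blocks of $k$ rounds. Leftover rounds have zero cost and no delay. Independently for each block, draw $v\in\{0,1\}^n$ and $\tau\in[k]$ uniformly. The first $\tau$ vectors of the block equal $v$. The rest, the *noise*, are independent and uniform in $\{0,1\}^n$.

**The scheduler** To *flush* is to deliver everything outstanding. The scheduler flushes at the end of every block. Fix the learner's coins and the history before a block, and number the block's rounds $1,\dots,k$. The learner's *plan* is the sequence of experts it would play in the rest of the block if nothing further arrived. Let $(y_1,\dots,y_k)$ be the plan at the start.

At the end of a round $t\le\tau$, call $t$ *sensitive* if flushing would produce a plan other than $(y_{t+1},\dots,y_k)$. The scheduler acts as follows.

- If $t<\tau$, it flushes when $t$ is not sensitive and delivers nothing otherwise. Either way, the plan is preserved.
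- If $\tau$ is not sensitive, it flushes in round $\tau$ and in every later round of the block.
- If $\tau$ is sensitive, it springs an *ambush*. Flushing and not flushing give two different plans. It selects the one that costs more on the coming noise, breaking ties by a fair coin, and delivers nothing more until the block ends.

This requires foresight $k-1$. The next lemma shows that the learner pays for all the delay it provokes.

**Lemma 3.2.** *Let $X$ be the excess delay of a block. Then $X\le k^2/2$. Given the coins and the earlier blocks, the learner's expected loss in the block is at least $k/2+\mathbf E[X]/(8k^2)$, and its expected number of switches is at least $\mathbf E[X]/(4k^2)$.*

*Proof.* The excess $X$ is the sum over $t<k$ of the number of vectors left outstanding after round $t$, so $X\le k^2/2$.

Let $B\subseteq[k]$ be the set of rounds that would be sensitive if $\tau$ were $k$. It depends on $v$ but not on $\tau$ or the noise. The actual process agrees with this one until the scheduler acts in round $\tau$. An ambush therefore occurs exactly when $\tau\in B$, which has probability $p=\mathbf E|B|/k$. Before round $\tau$, vectors are left outstanding only after rounds in $B$. From round $\tau$ on, they are left outstanding only in an ambush. Hence

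$$\mathbf E[X]\le k\,\mathbf E|B|+pk^2/2\le2k^2p.$$

In the first $\tau$ rounds the learner plays $y_1,\dots,y_\tau$. The initial plan is independent of $(v,\tau)$, so the expected loss in these rounds is $\mathbf E[\tau]/2$.

Now condition on $(v,\tau)$. Without an ambush, each noise vector is independent of the expert played against it and costs $1/2$ in expectation. In an ambush, each of the two plans has expected cost $(k-\tau)/2$. The difference of their costs is a nonempty signed sum of independent fair bits. It is symmetric, and it is odd with probability $1/2$. The costlier plan thus has expected cost at least $(k-\tau)/2+1/4$. In total, the expected loss is at least $k/2+p/4$.

Finally, the two plans differ and both follow $y_\tau$, so at least one of them forces a switch. By symmetry, each is selected with probability $1/2$. The expected number of switches is at least $p/2$. ∎

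Let $G_j=jk/2-\min_iL_{jk+1}(i)$ be the lead of the best expert after $j$ blocks, and let $\Gamma=\mathbf E[G_m]$. The following estimate is standard.

**Lemma 3.3.** $\Gamma\ge\frac1{64}\min\{T,\sqrt{kT\ln n}\}$.

*Proof.* Average over the run lengths and the noise. Jensen's inequality gives $\Gamma\ge\frac k4\mathbf E\big[\max_i\sum_{j\le m}\xi_{j,i}\big]$ for independent fair signs $\xi_{j,i}$.

Take $u=\min\{m,\lfloor\log_2n\rfloor\}$ disjoint groups of $\lfloor m/u\rfloor$ blocks. Each expert's sum over a group is a fair sign times an independent magnitude, whose mean is at least $\sqrt{m/(4u)}$ by Khintchine's inequality. With probability at least $1-1/e$, some expert has all $u$ signs positive. Choose such an expert if there is one, and expert 1 otherwise. The chosen expert's expected sum is at least $(1-2/e)\,u\sqrt{m/(4u)}\ge\sqrt{mu}/8$. Now use $km\ge T/2$ and $\lfloor\log_2n\rfloor\ge\frac12\ln n$. ∎

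*Proof of Theorem 3.1.* First take $k=\min\{T,1+\lfloor\Delta/T\rfloor\}$ and simply flush at the ends of blocks. The excess delay is at most $\Delta$, and the expected regret is $\Gamma=\Omega(\min\{T,\sqrt{(T+\Delta)\ln n}\})$. This proves (i) and (ii) unless $\beta=(T^2\Delta\ln^2n)^{1/5}$ exceeds $2\sqrt{T\ln n}$. In that case we also use the ambushing scheduler, with

$$k=\min\big\{T,\ \ell+1,\ \lfloor\beta^2/(T\ln n)\rfloor\big\},$$

where $\ell=\infty$ for (ii). Then $\Delta/k^2\ge\beta\ge1$, and by Lemma 3.3,

$$\mu:=\min\Big\{\Gamma,\ \frac{\Delta}{16k^2}\Big\}=\Omega\big(\min\{T,\sqrt{\ell T\ln n},\beta\}\big).$$

It suffices to force regret $\mu$. Let $X_j$ be the excess delay of the first $j$ blocks. For any $k$, Lemma 3.2 gives

$$\mathbf E[R(T)]\ge\Gamma+\frac{\mathbf E[X_m]}{8k^2},\qquad\mathbf E[S]\ge\frac{\mathbf E[X_m]}{4k^2}.\tag{5}$$

(i) If $\mathbf E[X_m]\le\Delta$, the adversary is within budget and forces regret $\Gamma$. Otherwise we *dilute* it: we use it with probability $\Delta/\mathbf E[X_m]$, and otherwise present zero costs without delay. The diluted adversary is within budget and forces regret $\Delta/(8k^2)$.

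(ii) Let $J$ be the first $j$ with $X_j>\Delta/2$ or $j=m$. After block $J$, deliver all feedback immediately. The excess delay is at most $\Delta/2+k^2/2\le\Delta$, so $R^\star\ge R(Jk)$.

The lead $G_m$ is at most $G_J$ plus the lead of the best expert over the remaining blocks. The blocks are independent and identically distributed, and $\mathbf E[G_j]$ is nondecreasing in $j$ by Jensen's inequality. The remaining lead therefore has conditional mean at most $\Gamma$, and it is zero if $J=m$. Thus $\mathbf E[G_J]\ge\Gamma\,\mathbf P[J=m]$. By Lemma 3.2 and optional stopping,

$$\mathbf E[R(Jk)]\ge\frac{\mathbf E[X_J]}{8k^2}+\mathbf E[G_J]\ge\mu\,\mathbf P[X_J>\Delta/2\text{ or }J=m].\tag{6}$$

The probability is 1. Since the costs are independent of the coins, some fixed cost sequence has $\mathbf E[R^\star]\ge\mu$.

(iii) Now let $k$ be the least integer with $\sqrt{kT\ln n}>64r$. Then $k\le T$, $k=O(r^2/(T\ln n))$, and $\Gamma>r$. By (5) and the assumed guarantee, $\mathbf E[X_m]>\Delta$. The diluted adversary then forces $\mathbf E[S]\ge\Delta/(4k^2)$. ∎

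*Remark* 3.4. The bound in (ii) is not caused by rare events. For $\theta>0$, let $J$ also stop as soon as $R(jk)\ge\theta$. Then (6) gives $\theta+k\ge\mu\,\mathbf P[R^\star<\theta]$. So with two experts and $T$ large, every algorithm has a cost sequence on which, for 99% of its coins, some schedule with $D\le2T$ drives the regret of some prefix to $\Omega(T^{3/5})$.

## 4 Restless leaders

**Moving the perturbation** Fresh perturbations can cause a switch in a constant fraction of the rounds. A fixed perturbation rarely causes one, but its small margins come in clusters, and a single backlog can cover a whole cluster. We want a perturbation that escapes quickly from a near tie without creating many new ones.

Our solution is to refresh its low-order digits often and its high-order digits rarely. Moving perturbations were used by Devroye *et al.* [12]. Similar dyadic clocks appear in Voss's generator of $1/f$ noise [16] and in the lower bound of Dekel *et al.* [17].

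**Following the restless leader** If $q$ is exponential and $H>0$, the quotient $\lfloor q/H\rfloor$ and the remainder $q\bmod H$ are independent. Redrawing the remainder therefore preserves the law of $q$.

The algorithm `follow-the-restless-leader` has parameters $\epsilon$ and $k$. It draws $q_1$ and chooses $x_t$ as in Section 2. After round $t$, it sets $H_t=k\Lambda^22^{\nu}$, where $2^\nu$ is the largest power of two dividing $t$. If $H_t\le1/\epsilon$, it obtains $q_{t+1}$ by independently redrawing the remainder modulo $H_t$ of each entry of $q_t$. Otherwise, it draws $q_{t+1}$ afresh.

**Theorem 4.1.** *Let $\rho\le r\le T$. With suitable parameters, and run on batches of rounds,* `follow-the-restless-leader` *satisfies*

$$\mathbf E[R(T)]=O(r),\qquad\mathbf E[S]=O\left(\Big(\frac{T\ln n}{r}+\frac{T^2\Delta\ln^2n}{r^4}\Big)\Lambda^3\right)$$

*against every omniscient adversary with budget $\Delta$.*

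The first term is the undelayed trade-off [13], and the second is necessary by Theorem 3.1(iii). For two experts and $\Delta=T$, the optimal regret $\Theta(T^{3/5})$ needs $\Omega(T^{3/5})$ switches, and $O(T^{3/5}\log^3T)$ suffice.

We first show that near ties decorrelate. For $s<t$, let $H(s,t)=\max_{s\le u<t}H_u$.

**Lemma 4.2.** *Fix the costs, and let $H=H(s,t)$. If $H>1/\epsilon$, then $M_s$ and $M_t$ are independent. Otherwise, $\mathbf P[M_s\le g,\ M_t\le g]=O(\epsilon g^2/H)$ for all $g>0$.*

*Proof.* In the first case, the whole perturbation is redrawn between the two rounds. In the second, Lemma 2.2 handles $g\ge H$, so assume $g<H$.

Every $H_u$ with $s\le u<t$ divides $H$, and one of them equals $H$. Hence $q_s$ and $q_t$ have the same vector $Q$ of quotients by $H$, and they are independent given $Q$. By Cauchy-Schwarz, it suffices to show that $\mathbf E\big[\mathbf P[M_t\le g\mid Q]^2\big]=O(\epsilon g^2/H)$, and likewise for $s$.

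Call an expert a *contender* if its entry of $L_t-HQ$ is within $2H$ of the smallest entry. Let $C$ be the number of contenders, which is a function of $Q$. The remainders lie in $[0,H)$, so $C\le N(3H)$ in the notation of Lemma 2.2. Also, if $M_t\le g$, then the prophet and the runner-up are both contenders.

Given $Q$, the remainders are independent with density at most $\epsilon/(1-e^{-\epsilon H})\le2/H$. A given contender therefore leads with margin at most $g$ with probability at most $2g/H$. So

$$\mathbf P[M_t\le g\mid Q]\le\frac{2g}{H}\,C\,\mathbf 1[C\ge2].$$

Let $\gamma=1-e^{-3\epsilon H}\le\min\{3\epsilon H,\,1-e^{-3}\}$. By Lemma 2.2, $\mathbf E\big[C^2\mathbf 1[C\ge2]\big]\le\sum_{j\ge1}(j+1)^2\gamma^j=O(\epsilon H)$, and the claim follows. ∎

**Lemma 4.3.** *Let $k\ge2$ and $\epsilon k^2\le1/4$. Suppose that $L_t-\hat L_t\in[0,b_t]^n$ for an admissible $b$, which may depend on all the coins. Then* `follow-the-restless-leader` *has*

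$$\mathbf E[R(T)]=O\Big(\frac{\ln n}{\epsilon}+\epsilon kT+\frac{\mathbf E[A(b)]}{k^2}\Big),\qquad\mathbf E[S]=O\Big(\epsilon kT\Lambda^3+\frac{\mathbf E[A(b)]}{k^2}\Big).$$

*Proof.* Condition on the costs. For each $s$ and $\nu$, at most $2^\nu$ rounds $t>s$ have $H(s,t)=k\Lambda^22^\nu$, and at most $\Lambda$ values of $\nu$ occur. Lemma 4.2 with $g=2h$ gives

$$V_h\le2\epsilon hT+T\sum_\nu2^\nu\cdot O\Big(\frac{\epsilon h^2}{k\Lambda^22^\nu}\Big)=2\epsilon hT+O\Big(\frac{\epsilon h^2T}{k\Lambda}\Big).$$

There are at most $\Lambda$ levels, so $\mathbf E[Z]=O(\epsilon kT)$ in Lemma 2.3. The learner thus disagrees with the prophet in $O(\epsilon kT+\mathbf E[A(b)]/k^2)$ rounds in expectation. The regret bound follows from (2), which uses only the marginal laws of the $q_t$.

Between rounds $t$ and $t+1$, the difference of any two entries of $L-q$ changes by at most $2H_t+1\le3H_t$, provided $H_t\le1/\epsilon$. The prophet then switches with probability at most $3\epsilon H_t$, a bound that is trivial when $H_t>1/\epsilon$. Finally, $\sum_tH_t\le kT\Lambda^3$, and each disagreement adds at most two switches. ∎

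*Proof of Theorem 4.1.* Let

$$\kappa=\Big\lfloor\min\Big\{\frac{r^2}{T\ln n},\ \frac{r^5}{T^2\Delta\ln^2n}\Big\}\Big\rfloor\ge1.$$

Group the rounds into $T'=\lceil T/\kappa\rceil\le3T/\kappa$ batches of length $\kappa$, the last possibly shorter. Treat each batch as one round, whose cost vector is the batch's sum divided by $\kappa$. If batch $u$ starts in round $t$, the algorithm chooses its expert using $\hat L_t/\kappa$, and we put $b'_u=b_t/\kappa$.

The sequence $b'$ is admissible. Every round of the preceding batch has backlog at least $b_t-\kappa$, so $\mathbf E[A(b')]\le\Delta':=\Delta/\kappa^2$.

The triple $(T',\Delta',\rho')$ with $\rho'=r/\kappa$ satisfies (3), by the choice of $\kappa$ and because $\rho\le r\le T$. Tune $\epsilon$ and $k$ for this triple as in Section 2. By (4) and Lemma 4.3, the batched game has expected regret $O(\rho')$ and $O(\rho'\Lambda^3)$ expected switches. The true regret is $\kappa$ times the batched regret, and $\rho'\le2\max\{T\ln n/r,\ T^2\Delta\ln^2n/r^4\}$. ∎

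## 5 Conclusion

Delays that know the learner's coins cost polynomially more than delays that do not. We determine that cost up to constant factors for every amount of foresight. The ordinary perturbed leader remains optimal, and a perturbation that moves at every time scale attains the same rate with few switches.

Our algorithms are tuned with knowledge of $T$ and $\Delta$. We leave open whether the factor $\Lambda^3$ in Theorem 4.1 can be removed, and whether Remark 2.4 has an efficient, dimension-free counterpart.

## A Stalling the lazy leader

Let $w=1/\epsilon$. With two experts, `follow-the-lazy-leader` draws $p\in[0,w]^2$ uniformly in round 1 and gives expert $i$ the grid lines $p_i+w\mathbb Z$. It rounds each $\hat L_t(i)$ up to that expert's next line and plays the expert with the smaller result. Since $p$ is its only coin, a scheduler with foresight 0 is already omniscient.

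**Theorem A.1.** *For large $T$ and every $\epsilon>0$, some adversary with foresight 0 and $D\le2T$ forces* `follow-the-lazy-leader` *to have $\mathbf E[R(T)]=\Omega(T^{2/3})$. For the usual tuning $\epsilon=\Theta(1/\sqrt T)$, it forces $\Omega(T^{3/4})$.*

*Proof.* Suppose first that $8\le w\le T^{2/3}$. Let $k=\lfloor\sqrt w\rfloor$ and $m=\lfloor T/(2k)\rfloor$. Present $2m$ runs of length $k$ that alternate between $(1,0)$ and $(0,1)$, followed by zeros. If a run moves the rounded vector, hold its feedback until the run ends. Otherwise deliver it immediately. At most $T/w+2$ runs are held, so the excess delay is at most $(T/w+2)w/2\le T$.

The learner's choice is constant on each run, and it leaves an expert only after a run that charged that expert. Of two consecutive runs, it therefore pays for one if it does not switch between them, and for both if it does. With $S'$ such switches it pays for at least $(2m-1+S')/2$ runs, so $R(T)\ge k(S'-1)/2$.

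After $2j$ runs both totals equal $jk$, and the learner plays the owner of the first line at or above $jk$. The two experts' lines alternate. With probability $1-2k/w\ge1/4$, consecutive lines are more than $k$ apart. In that case every line in $(0,(m-1)k)$ causes a switch. Hence $\mathbf E[S']=\Omega(T/w)$ and $\mathbf E[R(T)]=\Omega(T/\sqrt w)$.

If $1/2\le w<8$, scale the costs of the construction for $w=8$ by $w/8$, which gives linear regret. If $w<1/2$, the algorithm follows the unperturbed leader on $(\frac12,0),(0,1),(1,0),(0,1),\dots$ and again has linear regret.

If $w>T^{2/3}$, present $(1,0)$ in every round without delay. The regret is nonnegative. With probability $1/8$ we have $w/4\le p_1\le w/2<p_2$, and then it is at least $\min\{T,w/4\}$. ∎

## B Gambling against a hard cap

Theorem 3.1 either measures the budget in expectation or measures the regret on the worst prefix. Some such provision is necessary. If the delay is capped and only the expected final regret matters, large negative regret on some coins can offset large regret on the others.

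**Theorem B.1.** *There is an algorithm such that, on every cost sequence,*

$$\mathbf E\Big[\max_{d:\ D-T\le\Delta}R(T)\Big]=O\big(\sqrt{(T+\Delta)\Lambda\ln n}\big).$$

*Proof.* Let $\epsilon=\frac14\sqrt{\ln n/((T+\Delta)\Lambda)}$ and $w=\min\{T,\lfloor1/(2\epsilon)\rfloor\}$. Before the game, draw sets of *lags* $U_1,U_2,\dots\subseteq[w]$, including each lag independently with probability $\epsilon$. Let $I$ be the index of the first empty set. Since $(1-\epsilon)^w\ge1/2$, we have $\mathbf E[I]\le2$.

In round $t$, call $c_s$ *old* if $s<t-w$, and put $c_s=0$ for $s\le0$. The prophet runs trials $j=1,2,\dots$. In trial $j$, it proposes the leader of the old costs after subtracting fresh Gumbel perturbations of scale $1/\epsilon$. This is expert $i$ with probability proportional to $e^{-\epsilon L_{t-w}(i)}$. Each lag $u\in U_j$ then vetoes $i$ with probability $(1-e^{-\epsilon c_{t-u}(i)})/\epsilon$, using a fresh coin. The prophet plays the first proposal that is not vetoed, which takes at most $I$ trials. The learner does the same with the same coins, treating missing vectors as zero.

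For fixed $t$, the trials are independent, and a proposal $i$ survives with probability $\prod_{u\le w}e^{-\epsilon c_{t-u}(i)}$. The prophet's marginal law is therefore that of exponential weights, and its expected regret is at most $\ln n/\epsilon+\epsilon T/8$ [18, Theorem 2.2]. It remains to bound, uniformly over schedules, the number of rounds in which trial $j$ differs between the learner and the prophet.

Given the same proposal, the veto at lag $u$ differs only if $c_{t-u}$ is missing. This happens in at most $\Delta/u$ rounds. The total, $\sum_{u\in U_j}\Delta/u$, has mean at most $\epsilon\Delta\Lambda$.

A proposal differs only if an old vector is missing, so we may assume $w<T$ and hence $1/w\le4\epsilon$. Its margin must then be at most the number of missing old vectors. Handicapping an expert by $h$ multiplies its chance of being proposed by at least $e^{-\epsilon h}$, so the margin is at most $h$ with probability at most $\epsilon h$.

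Cut $[T]$ into windows of length $w$, and let $\beta_W$ be the largest number of old vectors missing in a round of window $W$. Those vectors have been missing for at least $w$ rounds, so $w\sum_W\beta_W\le2\Delta$. Let $Y_{W,h}$ count the rounds of $W$ with margin at most $h$. Its mean and variance are at most $h/2$, so $\mathbf E[(Y_{W,h}-h)_+]\le1/4$ as in Lemma 2.3. Rounding each nonzero $\beta_W$ up to a power of two, the number of differing proposals is at most

$$2\sum_W\beta_W+\sum_W\sum_h(Y_{W,h}-h)_+\ \le\ \frac{4\Delta}{w}+\sum_W\sum_h(Y_{W,h}-h)_+,$$

where $h$ ranges over the powers of two below $2T$. The right side has mean $O(\epsilon\Delta+\epsilon T\Lambda)$.

Both bounds depend only on the coins of trial $j$, which are independent of the event $I\ge j$. Summing over $j\le I$, the worst schedule causes $O(\epsilon(T+\Delta)\Lambda)$ disagreements in expectation. Adding the prophet's regret gives the theorem. ∎
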